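\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proofoflemma}{Proof of Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf A Short Regret Analysis of the Dynamic Observation Strategy\\ for the Multi-agent Multi-armed Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We consider a multi-agent multi-armed bandit problem in which an agent pays a fixed cost for each observation of a neighbor. Madhushani and Leonard proposed that agents sample by an upper confidence bound rule and observe only while exploring, and they bounded the expected observation regret logarithmically in time. We give a short, self-contained proof of this bound. The proof indexes events by sample size and reduces to two geometric series and a Gaussian integral. It also shows that the expected number of exploring steps spent on the optimal option is bounded in time, and it lowers the leading constant from 8 to 3. The bound as originally printed omits a cost factor and a square. We prove it with these restored, and show by example that the printed form fails.
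\end{abstract}

\section{Introduction}\label{sec:intro}

A learner in a group can benefit from watching the others, but watching uses time or energy. If it continues at a constant rate, its cost eventually exceeds anything it can save. A useful observation strategy must therefore become inactive as the learner becomes well informed.

Consider a team of robots, each choosing every day one of several sites from which to collect a resource. A robot usually returns to the site with the best average in its records. Occasionally it tries another site, and only on those days does it spend power to monitor its teammates. Its monitoring cost is then proportional to the number of days on which it departs from the apparent best site. These include days on which it visits the true best site while its records favor another.

The multi-armed bandit (MAB) problem is the standard model for such choices. Lai and Robbins \cite{lai} identified logarithmic growth as the best possible order of regret, and the Upper Confidence Bound (UCB) rule of \cite{auer} attains this order at every horizon. In the multi-agent (MAMAB) problem, agents on a network share estimates \cite{landgren} or see the choices and rewards of their neighbors \cite{kolla,ML19}. Madhushani and Leonard \cite{ML20} attached a cost to these observations and introduced the strategy described above. Their main result \cite[Theorem~3]{ML20} is a logarithmic bound on the expected observation regret. The papers \cite{ML20b,ML21} treat the corresponding strategy for broadcasting.

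The proof in \cite{ML20} rests on a tail bound for an average of a random number of rewards. That bound is derived in \cite{ML19}, following \cite{GM}, from an exponential supermartingale and a peeling argument over geometric ranges of the sample size. It then enters two case analyses of confidence intervals, one for steps on suboptimal options and one for steps on the optimal option, and each yields a logarithmic term. The shortest version of the proof known to us, in the appendix of \cite{ML20b}, has the same structure and quotes the lemmas of \cite{ML20}.

Our contribution is a proof that needs neither this tail bound nor the second case analysis. It is noted in \cite{ML20} that when an agent explores by sampling the optimal option, the option that looks best has the smaller uncertainty. We use this to compare the two sample averages directly, with no confidence interval and no dependence on time. One application of Doob's inequality then bounds the expected number of all such steps by a constant. For steps on suboptimal options we adapt, and give in full, the single-agent argument of Lattimore and Szepesv\'ari \cite[Theorem~8.1 and Lemma~8.2]{LS}. Maximal inequalities for sample averages are themselves a standard tool in bandit analysis; see, e.g., \cite{MG}.

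Section~\ref{sec:problem} states the model and the two rules. Section~\ref{sec:analysis} bounds the sampling regret, the observation regret and their sum. Section~\ref{sec:examples} evaluates the bound and shows why the printed statement needs correction. Section~\ref{sec:conclusions} concludes, and the Appendix proves the two lemmas.

\section{Multi-agent Multi-armed Bandit Problem}\label{sec:problem}

We use the model of \cite{ML20}, with $K$ agents and $N\geq2$ options. A reward $X_i$ from option $i$ has unknown mean $\mu_i$ and is sub-Gaussian with known parameter $\sigma_i>0$:
\begin{align*}
\E\left(e^{\lambda(X_i-\mu_i)}\right)\leq e^{\lambda^2\sigma_i^2/2},\qquad\lambda\in\mathbb{R}.
\end{align*}
Every sample is an independent draw, including when several agents choose the same option, as is made explicit in \cite{ML20b}. The optimal option $i^*$ is unique, so $\Delta_i=\mu_{i^*}-\mu_i>0$ for $i\neq i^*$.

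The agents are the nodes of an undirected graph in which agent $k$ has $d_k$ neighbors. At step $t$ agent $k$ samples an option $\varphi_k^t$ and sees its own reward. At a cost $c$ per neighbor, it may also see the choices and rewards of its neighbors at that step. After $t$ steps, let $n_i^k(t)$ be the number of times it has sampled option $i$. Let $N_i^k(t)$ be the number of rewards from option $i$ that it has seen, its own included, and let $\widehat\mu_i^k(t)$ be their average.

To define the averages, we let each agent sample every option once, in a fixed order, during the first $N$ steps. Our bounds hold whether or not it observes in those steps.

\begin{definition}\label{def:sampling}
Fix $\xi>1$. Under the {\em sampling rule}, for $t\geq N$ the option $\varphi_k^{t+1}$ maximizes $Q_i^k(t)=\widehat\mu_i^k(t)+C_i^k(t)$ over $i$, where
\begin{align*}
C_i^k(t)=\sigma_i\sqrt{\frac{2(\xi+1)\log t}{N_i^k(t)}}.
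\end{align*}
Ties are broken by any rule that does not use future rewards.
\end{definition}

\begin{definition}\label{def:observing}
Under the {\em observation rule}, for $t\geq N$ agent $k$ observes all its neighbors at step $t+1$ if it is {\em exploring}, that is, if the option $i=\varphi_k^{t+1}$ satisfies
\begin{align*}
\widehat\mu_i^k(t)<\max_j\widehat\mu_j^k(t).
\end{align*}
Otherwise it observes none of them.
\end{definition}

The sampling regret up to time $T$ is $R_s^k(T)=\sum_i\Delta_in_i^k(T)$. The observation regret $R_o^k(T)$ is $cd_k$ times the number of steps up to $T$ at which agent $k$ observes.

\section{Performance Analysis}\label{sec:analysis}

Fix an agent $k$ and a horizon $T\geq1$. We drop the index $k$ where possible and write $*$ for $i^*$ in subscripts. Set
\begin{align*}
L=(\xi+1)\log T,\quad\rho=\max_{1\leq i\leq N}\frac{\sigma_*^2}{\sigma_i^2}\geq1,\quad t_0=N+8.
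\end{align*}

Which option produces a reward, and whether agent $k$ will see it, are both settled before that reward is drawn. We may therefore generate the process as follows without changing its law (the reward-stack model, cf.\ \cite[Section~4.6]{LS}). Draw in advance independent copies $Y_{i,1},Y_{i,2},\ldots$ of $X_i$, independently for each $i$. Whenever agent $k$ is to see a reward from option $i$, use the next unused copy, taking simultaneous rewards in order of agent. Draw all other rewards separately.

Let $\bar Y_{i,n}$ be the average of the first $n$ copies. Then $\widehat\mu_i(t)=\bar Y_{i,N_i(t)}$, and for fixed $n$ and $x\geq0$ the Chernoff bound gives
\begin{align}
\Prob\left(\pm(\bar Y_{i,n}-\mu_i)\geq x\right)\leq e^{-nx^2/(2\sigma_i^2)}.\label{eq:chernoff}
\end{align}
We pass from times to sample sizes by the following fact.

\smallskip
\noindent{\bf (F)} {\em For each option $i$, the count $N_i(t)$ takes distinct values at the times $t$ with $\varphi^{t+1}=i$.}
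\smallskip

\noindent Indeed, the count never decreases, and it increases whenever $i$ is sampled. Observations can only make it skip values.

\subsection{Sampling Regret Analysis}

For $i\neq i^*$ define
\begin{align*}
A_i=\{t:\ t_0\leq t<T,\ \varphi^{t+1}=i\}.
\end{align*}

\begin{lemma}\label{lem:A}
For every $i\neq i^*$,
\begin{align*}
\E|A_i|\leq\frac{3\sigma_i^2(\sqrt L+1)^2+8\sigma_*^2}{\Delta_i^2}.
\end{align*}
\end{lemma}

See the Appendix for the proof. Since $n_i(T)\leq9+|A_i|$,
\begin{align}
\E\left(R_s^k(T)\right)\leq\sum_{i\neq i^*}\left(9\Delta_i+\frac{3\sigma_i^2(\sqrt L+1)^2+8\sigma_*^2}{\Delta_i}\right).\label{eq:sampling}
\end{align}

\subsection{Observation Regret Analysis}

An exploring agent either samples a suboptimal option, or samples $i^*$ while some suboptimal option has a higher estimate. For $i\neq i^*$ define
\begin{align*}
B_i=\{t:\ t_0\leq t<T,\ \varphi^{t+1}=i^*,\ \widehat\mu_i(t)>\widehat\mu_*(t)\}.
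\end{align*}
Charging the first $t_0$ steps in full, we have
\begin{align}
R_o^k(T)\leq cd_k\Big(t_0+\sum_{i\neq i^*}\left(|A_i|+|B_i|\right)\Big).\label{eq:split}
\end{align}
The sets $B_i$ have bounded expected size at every horizon.

\begin{lemma}\label{lem:B}
For every $i\neq i^*$, $\E|B_i|\leq4\sigma_*^2/\Delta_i^2$.
\end{lemma}

This lemma is also proved in the Appendix. Together the two lemmas give the main result.

\begin{theorem}\label{thm:main}
Under Definitions~\ref{def:sampling} and~\ref{def:observing}, for every agent $k$ and every $T\geq1$,
\begin{align}
\E\left(R_o^k(T)\right)\leq cd_k\Bigg(\sum_{i\neq i^*}\frac{8\sigma_i^2(\xi+1)}{\Delta_i^2}\log T+N+e^{3\rho}\Bigg).\label{eq:main}
\end{align}
Moreover,
\begin{align}
\E\left(R_o^k(T)\right)\leq{}&cd_k\sum_{i\neq i^*}\frac{3\sigma_i^2(\sqrt L+1)^2+12\sigma_*^2}{\Delta_i^2}\nonumber\\
&+cd_k(N+8).\label{eq:sharp}
\end{align}
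\end{theorem}

\smallskip
\noindent{\em Proof:} Substituting Lemmas~\ref{lem:A} and~\ref{lem:B} in (\ref{eq:split}) gives (\ref{eq:sharp}). If $T\leq e^{3\rho}$, then (\ref{eq:main}) holds because $R_o^k(T)\leq cd_kT$. Otherwise $L>6\rho\geq6$, so $3(\sqrt L+1)^2\leq6L$ and $12\sigma_*^2\leq2\sigma_i^2L$. Since $8<e^{3\rho}$, (\ref{eq:main}) follows from (\ref{eq:sharp}).\hfill$\square$
\smallskip

\begin{remark}[The statement in \cite{ML20}]\label{rem:source}
Theorem~3 of \cite{ML20}, with its first term corrected, is
\begin{align}
\E\left(R_o^k(T)\right)\leq{}&cd_k\sum_{i\neq i^*}\frac{8\sigma_i^2(\xi+1)}{\Delta_i^2}\log T\nonumber\\
&+\frac{cd_k(2N-1)}{\log\zeta}\,\Gamma,\label{eq:source}
\end{align}
where $\zeta>1$ is a constant whose existence is asserted in \cite[Lemma~1]{ML20}, and
\begin{align*}
\Gamma={}&1+\log(d_k+1)+\frac1{2^\xi}\left(\frac{\log(d_k+1)}{\xi}+\frac2{\xi-1}\right)\\
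&+\frac1{T^{\xi-1}}\left(\frac{\log(d_k+1)}{T\xi}+\frac1{\xi-1}\right).
\end{align*}
Inequality (\ref{eq:main}) implies (\ref{eq:source}) for all $T$ whenever $0<\log\zeta\leq4e^{-3\rho}$. Indeed, we may assume $d_k\geq1$, so $\Gamma>1.6$ and
\begin{align*}
(2N-1)\Gamma/\log\zeta\geq0.4(2N-1)e^{3\rho}\geq N+e^{3\rho}.
\end{align*}
When the $\sigma_i$ are equal, this covers every $\zeta\in(1,1.22]$. In general $\zeta$ must depend on $\rho$, by Example~\ref{ex:rho}.

The first term is printed in \cite{ML20} as $\sum_{i=1}^N8\sigma_i(\xi+1)\Delta_i^{-2}\log T$. We have removed the undefined term $i=i^*$. We have also restored the factor $cd_k$, which appears in equations (10) and (11) of that paper, and the square on $\sigma_i$, which appears in its Lemma~2. Example~\ref{ex:scale} shows that the printed coefficient cannot hold.
\end{remark}

\begin{remark}[Timing of observations]\label{rem:timing}
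Definition~\ref{def:observing} has the timing used in the proof of \cite[Theorem~2]{ML20} and in \cite{ML20b}. The formula displayed in \cite[Definition~2]{ML20} has $\varphi_k^t$ in place of $\varphi_k^{t+1}$. Our lemmas cover this version too, since they require only that each observation be decided before the rewards are drawn.

In that version, an observation at step $t+1$ with $t_0<t<T$ implies $t-1\in A_i$ or $t\in A_i\cup B_i$ for some $i$. Hence (\ref{eq:sharp}) holds with $N+9$ in place of $N+8$ and with numerator $6\sigma_i^2(\sqrt L+1)^2+20\sigma_*^2$. This numerator is at most $8\sigma_i^2L$ once $L\geq64\rho$. So (\ref{eq:main}) and Remark~\ref{rem:source} hold with $32\rho$ in place of $3\rho$, for the correspondingly smaller range of $\zeta$.
\end{remark}

\subsection{Total Expected Cumulative Regret}

Let $R^k(T)=R_s^k(T)+R_o^k(T)$. Applying the two cases in the proof of Theorem~\ref{thm:main} to (\ref{eq:sampling}), and adding (\ref{eq:main}), gives
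\begin{align*}
\E\left(R^k(T)\right)\leq{}&\sum_{i\neq i^*}(\Delta_i+cd_k)\frac{8\sigma_i^2(\xi+1)}{\Delta_i^2}\log T\\
&+cd_kN+e^{3\rho}\Big(cd_k+\sum_{i\neq i^*}\Delta_i\Big).
\end{align*}
Thus the total expected regret of each agent is $O(\log T)$.

\section{Examples}\label{sec:examples}

The instance simulated in \cite{ML20} has $\sigma_i=5$, $\xi=1.01$, $T=1000$ and means $40,50,50,60,70,70,80,90,92,95$. For these values (\ref{eq:sharp}) gives $\E(R_o^k(T))\leq336\,cd_k$, while the first term of (\ref{eq:source}) alone exceeds $446\,cd_k$.

The next two examples support Remark~\ref{rem:source} and play no part in the proof. Both have two adjacent agents and two options, and both apply with either timing of observations.

\begin{example}[The printed coefficient]\label{ex:scale}
Let options 1 and 2 pay the constants $\sigma$ and $0$, take $\sigma_1=\sigma_2=\sigma$, and break ties deterministically. The whole process is then deterministic. Let $M(t)$ count the observing steps up to $t$. After initialization each sample of option 2 triggers an observation, so $N_2(t)\leq n_2(t)+M(t)\leq2M(t)+2$.

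By Lemma~\ref{lem:A}, $n_2(t)=O(\log t)$. Hence $C_1(t)\to0$, and $\varphi^{t+1}=1$ for infinitely many $t$. For each large such $t$ we have $C_2(t)\leq\sigma+C_1(t)\leq2\sigma$. This gives $N_2(t)\geq\log t$, and so
\begin{align*}
R_o^k(t)\geq\tfrac c2\log t-c.
\end{align*}
The printed bound, summed over $i\neq i^*$, is $8(\xi+1)\sigma^{-1}\log t+O(1)$. It fails for every fixed $\zeta$ when $c\sigma>16(\xi+1)$. Taking $\sigma=1$ shows that restoring only the square is insufficient. Taking $c=1$ shows that restoring only $cd_k$ is insufficient.
\end{example}

\begin{example}[Dependence on $\rho$]\label{ex:rho}
Fix $T\geq4$. Option 1 pays $8T-1$ with probability $1/(4T)$ and $-1$ otherwise. It has mean 1, and Hoeffding's lemma allows $\sigma_1=4T$. Option 2 pays 0, with $\sigma_2=1$.

With probability at least $1/2$, all of $Y_{1,1},\ldots,Y_{1,2T}$ equal $-1$. On this event, for $2\leq t<T$ we have $\widehat\mu_2(t)-\widehat\mu_1(t)=1$ and
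\begin{align*}
C_1(t)-C_2(t)\geq(\sqrt{8T}-1)\sqrt{2(\xi+1)\log t}>1.
\end{align*}
The agent then always samples option 1 while option 2 looks better. Therefore $\E(R_o^k(T))\geq c(T-3)/2$. Since $\sigma_2=\Delta_2=1$, no single $\zeta$ makes (\ref{eq:source}) true for this whole family.
\end{example}

\section{Conclusions}\label{sec:conclusions}

We gave a short proof of the logarithmic observation regret bound of Madhushani and Leonard, with its first term corrected. It holds for every graph, every horizon and arbitrary sub-Gaussian parameters, and its only concentration tools are the Chernoff bound and Doob's inequality. The proof shows that all growth in the expected observation regret is accounted for by samples of suboptimal options. Exploring steps on the optimal option contribute a bounded amount.

\begin{appendix}

Both proofs use $\sum_{n\geq1}e^{-nx}\leq1/x$ for $x>0$. We write $x_+=\max\{x,0\}$.

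\begin{proofoflemma}
Put $\theta=\mu_*-\Delta_i/6$. If $t\in A_i$, then $Q_i(t)\geq Q_*(t)$, so $Q_*(t)\leq\theta$ or $Q_i(t)\geq\theta$. Take a union bound over $n=N_*(t)$ in the first case, and use (F) with $n=N_i(t)$ in the second:
\begin{align*}
\E|A_i|\leq{}&\sum_{t\geq t_0}\sum_{n\geq1}\Prob\left(\bar Y_{*,n}+\sigma_*\sqrt{\tfrac{2(\xi+1)\log t}{n}}\leq\theta\right)\\
&+\sum_{n\geq1}\Prob\left(\bar Y_{i,n}+\sigma_i\sqrt{\tfrac{2L}{n}}\geq\theta\right).
\end{align*}
By (\ref{eq:chernoff}) and $(x+y)^2\geq x^2+y^2$ for $x,y\geq0$, the double sum is at most
\begin{align*}
\sum_{t\geq10}t^{-2}\sum_{n\geq1}e^{-n\Delta_i^2/(72\sigma_*^2)}\leq\frac19\cdot\frac{72\sigma_*^2}{\Delta_i^2}=\frac{8\sigma_*^2}{\Delta_i^2}.
\end{align*}
For the remaining sum put $h=3\sigma_i^2/\Delta_i^2$, so that $(\theta-\mu_i)^2/(2\sigma_i^2)=25\Delta_i^2/(72\sigma_i^2)\geq1/h$. By (\ref{eq:chernoff}), its $n$th term is at most $\exp(-(\sqrt{n/h}-\sqrt L)_+^2)$. This is nonincreasing in $n$, so the sum is at most the integral over $n>0$. With $n=hx^2$, that integral is
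\begin{align*}
h\int_0^\infty2x\,e^{-(x-\sqrt L)_+^2}\,dx&=h\left(L+\sqrt{\pi L}+1\right)\\
&\leq h(\sqrt L+1)^2.
\end{align*}
Adding the two bounds proves the lemma.\hfill$\square$
\end{proofoflemma}

\begin{proofoflemma}
If $t\in B_i$, then $Q_*(t)\geq Q_i(t)$ and $\widehat\mu_i(t)>\widehat\mu_*(t)$. Hence $C_i(t)<C_*(t)$, that is, $N_i(t)>N_*(t)\sigma_i^2/\sigma_*^2$. Put $m_n=\lceil n\sigma_i^2/\sigma_*^2\rceil$. By (F) with $n=N_*(t)$,
\begin{align}
\E|B_i|\leq\sum_{n\geq1}\Prob\left(\bar Y_{i,m}>\bar Y_{*,n}\text{ for some }m\geq m_n\right).\label{eq:compare}
\end{align}

Fix $n$ and $M\geq m_n$. Read backwards, the averages $\bar Y_{i,M},\bar Y_{i,M-1},\ldots,\bar Y_{i,m_n}$ form a martingale: by symmetry, each of $Y_{i,1},\ldots,Y_{i,m}$ has conditional mean $\bar Y_{i,m}$ given $\bar Y_{i,m},\ldots,\bar Y_{i,M}$. The variable $\bar Y_{*,n}$ is independent of these averages. Thus for $\lambda>0$ the variables $Z_m=e^{\lambda(\bar Y_{i,m}-\bar Y_{*,n})}$, in the same order, form a nonnegative submartingale.

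Doob's inequality \cite[Chapter~4]{durrett} states that a finite nonnegative submartingale reaches level 1 with probability at most the mean of its last term. Letting $M\to\infty$, we find that the $n$th term of (\ref{eq:compare}) is at most
\begin{align*}
\E(Z_{m_n})&\leq\exp\left(-\lambda\Delta_i+\frac{\lambda^2}{2}\left(\frac{\sigma_i^2}{m_n}+\frac{\sigma_*^2}{n}\right)\right)\\
&\leq\exp\left(-\lambda\Delta_i+\lambda^2\sigma_*^2/n\right).
\end{align*}
The choice $\lambda=n\Delta_i/(2\sigma_*^2)$ gives $e^{-n\Delta_i^2/(4\sigma_*^2)}$, whose sum over $n\geq1$ is at most $4\sigma_*^2/\Delta_i^2$.\hfill$\square$
\end{proofoflemma}

\end{appendix}

\end{document}
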